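\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}

\title{An Optimal Online Feasible Point Method for\\ Stable Generalized Nash Equilibrium Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

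\begin{document}
\maketitle

\begin{abstract}
Several agents repeatedly play a game with a shared convex constraint that must never be violated. Sachs, Hadiji, van Erven and Staudigl showed that agents who announce where they intend to play can stay feasible and come within $O(1/\sqrt T)$ of the equilibrium, provided the game is strongly benign. This requires an interior equilibrium in dominant strategies, and descent directions that never point out of the feasible set. We remove these restrictions. For every strongly variationally stable game with Lipschitz gradients, we give a randomized method in the same protocol that reaches relative distance $\epsilon$ from the variational equilibrium in $O(\rho\kappa\log(1/\epsilon))$ rounds. Here $\kappa$ is the condition number and $\rho$ is the aspect ratio of the feasible set, seen from an interior starting point. All agents move at once, and every move is feasible even if only some of them carry it out. We prove a matching lower bound for all methods with this property, including centralized ones. The expected regret of each agent is bounded uniformly in time. For merely monotone games, a deterministic variant has last-iterate gap $O(1/t)$.
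\end{abstract}

\section{Introduction}

We study how fast $n$ players can learn an equilibrium when they share a constraint that has to hold throughout the learning process. The underlying game is a \emph{generalized Nash equilibrium problem} (GNEP): each player minimizes a private loss, and the joint action must lie in a convex set $\fC$. We use the protocol of \citet{SHES}. In round $t$, player $i$
\begin{enumerate}
\itemsep0em
\item announces a \emph{desired set} $\cS_t^{(i)}$ and learns the sets of the other players,
\item plays an action $x_t^{(i)}\in\cS_t^{(i)}$,
\item incurs its loss, which is infinite if $x_t\notin\fC$, and observes its own gradient.
\end{enumerate}
Sachs et al.\ introduced an online feasible point method (online FPM) that keeps the product of the desired sets inside $\fC$. Their main result, Theorem~4.2, concerns \emph{strongly benign} games. For a horizon $T$ fixed in advance and $t_0\le t\le T$, it reads
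\begin{equation}\label{eq:old}
\norm{x_t^{(i)}-u^{(i)}}\le \norm{x_1^{(i)}-u^{(i)}}\Big(1-\frac{\mu\delta D}{4G\sqrt T}\Big)^{(t+1-t_0)/n}+\frac{2D}{\delta\sqrt T},
\end{equation}
where $u$ is the equilibrium, $D$ is the diameter of $\fC$, and $\mu,\delta,G,t_0$ depend on the game. In such a game, $u^{(i)}$ minimizes the loss of player $i$ whatever the others do, so the shared constraint does not affect the equilibrium. Sachs et al.\ ask for larger classes of games, for better rates, and for a method in which all desired sets move simultaneously. We answer these three questions.
\begin{enumerate}
\item We give an online FPM with simultaneous coordination. It is \emph{safe}: a move stays feasible even if some players make only part of it (Theorem~\ref{thm:feas}). For every $\mu$-stable game with $L$-Lipschitz gradients it satisfies
\[
\EE\norm{x_t-u}^2\le 425\,D^2\exp\Big(-\frac{t}{140\rho\kappa}\Big)\qquad\text{for all }t\ge1,
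\]
where $\kappa=L/\mu$ and $\rho$ is the aspect ratio of $\fC$ (Theorem~\ref{thm:conv}). Stable games include the benign games and the strongly monotone games, and $u$ may lie on the boundary.
\item We show that every safe method needs $\Omega(\rho\kappa\log(1/\epsilon))$ rounds on this class (Theorem~\ref{thm:lower}). So the exponent is optimal up to an absolute constant, and the costs of geometry and conditioning multiply.
\item We give a deterministic variant for monotone games. Its last iterate has gap $O(1/t)$, and it converges linearly under strong monotonicity (Theorem~\ref{thm:mono}).
\item We replace the $O(\sqrt T)$ regret bound of Sachs et al.\ by a constant bound in expectation. This holds even against the best feasible response of each round (Theorem~\ref{thm:regret}).
\end{enumerate}

\paragraph{Practical Relevance.}
A capacity limit on a power line or a cap on emissions matters most when the players would like to exceed it. The constraint is then active at the equilibrium, so the game is not benign. Physical agents also cannot switch their actions at exactly the same instant, so the transition between two rounds has to be feasible too.

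\paragraph{Related Work.}
GNEP go back to \citet{Debreu} and \citet{Rosen}. The closest work is \citet{SHES}. Distributed primal-dual methods \citep{YiPavel} can converge linearly for strongly monotone games with affine constraints \citep{MengLi,Bianchi}, but they enforce the shared constraints only in the limit. \citet{Allibhoy} and \citet{MengLiPavel} design flows that keep the feasible set invariant and converge under monotonicity assumptions. These guarantees are in continuous time and do not count rounds. \citet{Liu} give a violation-free method for distributed optimization. For potential games, \citet{Jordan} find an $\epsilon$-equilibrium among $O(\epsilon^{-3})$ feasible iterates. They allow some nonconvex constraints and use no communication, so their result and ours are incomparable. Without shared constraints, \citet{CaiZheng} obtain gap $O(1/t)$ and logarithmic dynamic regret in monotone games.

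We build on several known tools. The basic iteration is the extragradient method \citep{Korpelevich,Nemirovski}, and we shrink the feasible set as in \citet{Flaxman}. We remove the resulting bias with the randomized telescoping sums of \citet{McLeish} and \citet{Rhee}. The monotone case uses anchoring \citep{Yoon} and the tangent residual of \citet{COZ}, with an argument by three normal cone inequalities as in \citet{TranDinh}. The lower bound hides a chain of random directions, as in \citet{Carmon}. Our additions are a safety margin that follows the step length, a way to debias at $O(\rho)$ expected rounds per step, and a hard game in which every hidden direction costs $\Omega(\rho)$ rounds.

\paragraph{Outline.}
Section~\ref{sec:gnep} defines stable games and safe play. Section~\ref{sec:alg} presents the method, and Section~\ref{sec:conv} states the upper and lower bounds. Section~\ref{sec:regret} treats regret. The proofs are in the appendices.

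\paragraph{Notation.}
Superscripts in brackets refer to players, and $x^{(-i)}$ collects the actions of everyone but player $i$. Rounds are indexed by $t$ and phases by $k$. The norm is Euclidean, $\mathrm B(x,r)$ is a closed ball, and $[x,y]$ is a line segment. We write $\Proj$ for the projection onto $\fC$ and $(s)_+=\max(s,0)$.

\section{Generalized Nash Equilibrium Problem}\label{sec:gnep}

\subsection{Setting}

Player $i$ chooses $x^{(i)}\in\RR^{d^{(i)}}$ and has loss $\nu^{(i)}(x^{(i)},x^{(-i)})$. The joint action must lie in $\fC\subset\RR^d$, where $d=\sum_i d^{(i)}$. The feasible actions of player $i$ are therefore
$\cX^{(i)}(x^{(-i)})=\{y:(y,x^{(-i)})\in\fC\}$.
We put $F^{(i)}(x)=\nabla_{x^{(i)}}\nu^{(i)}(x)$ and $F=(F^{(1)},\dots,F^{(n)})$.

\begin{assumption}\label{ass}
\begin{enumerate}
\itemsep0em
\item $\fC$ is compact and convex, and the first joint action $x_1$ lies in its interior.
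\item Each $\nu^{(i)}(\,\cdot\,,x^{(-i)})$ is convex and differentiable on $\RR^{d^{(i)}}$.
\item $F$ is $L$-Lipschitz on $\fC$, with $L>0$.
\item The players know $\fC$, $x_1$ and $L$.
\end{enumerate}
\end{assumption}

Let $D$ be the diameter of $\fC$, and let $G$ bound every $\norm{F^{(i)}}$ on $\fC$. Define
\[
\rho=\Big\lceil \frac{D}{\dist(x_1,\operatorname{bd}\fC)}\Big\rceil\ge2,
\qquad H=LD+\max_{x\in\fC}\norm{F(x)} .
\]
We call $\rho$ the \emph{aspect ratio}. A point $x\in\fC$ is an $\epsilon$-approximate \emph{generalized Nash equilibrium} (GNE) if no player $i$ can lower its loss by more than $\epsilon$ within $\cX^{(i)}(x^{(-i)})$. By convexity, every $x\in\fC$ has this property with $\epsilon$ equal to
\[
\Gap(x)=\max_{y\in\fC}\ip{F(x),x-y}.
\]
The gap is $H$-Lipschitz on $\fC$, as a maximum of $H$-Lipschitz functions. Its zeros are the \emph{variational equilibria}. The next definition is the variational stability of \citet{Mertikopoulos}, imposed on $\fC$.

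\begin{definition}[Stable GNEP]
For $\mu\in[0,L]$, a GNEP is \emph{$\mu$-stable} if there is $u\in\fC$ with
\begin{equation}\label{eq:stable}
\ip{F(x),x-u}\ge\mu\norm{x-u}^2\qquad\text{for all }x\in\fC .
\end{equation}
If $\mu>0$, we write $\kappa=L/\mu$.
\end{definition}

Taking $x=u+s(y-u)$ and letting $s\downarrow0$ gives $\Gap(u)=0$. If $\mu>0$, then $u$ is the only variational equilibrium, because $\Gap(x)\ge\mu\norm{x-u}^2$. Other GNE may exist.

\begin{definition}[Safe play]
A sequence $(x_t)$ is \emph{safe} if $\prod_{i}[x_t^{(i)},x_{t+1}^{(i)}]\subseteq\fC$ for all $t$.
\end{definition}

\subsection{Relation to existing assumptions}\label{sec:rel}

\paragraph{Benign games.}
A strongly benign GNEP has a unique GNE $u$, which lies in the relative interior of $\fC$. Its definition implies that there are $\delta,D_{\min}>0$ such that, for all $i$ and $x\in\fC$,
\begin{align}
&F^{(i)}(u^{(i)},x^{(-i)})=0,\tag{B1}\label{B1}\\
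&\ip{F^{(i)}(x),x^{(i)}-u^{(i)}}\ge\delta\norm{F^{(i)}(x)}\norm{x^{(i)}-u^{(i)}},\tag{B2}\label{B2}\\
&x^{(i)}-D_{\min}F^{(i)}(x)/\norm{F^{(i)}(x)}\in\cX^{(i)}(x^{(-i)})\quad\text{if }F^{(i)}(x)\neq0.\tag{B3}\label{B3}
\end{align}
Sachs et al.\ also assume that each loss is $\mu$-strongly convex in the player's own action. With \eqref{B1}, this gives $\ip{F^{(i)}(x),x^{(i)}-u^{(i)}}\ge\mu\norm{x^{(i)}-u^{(i)}}^2$, and summing over $i$ gives \eqref{eq:stable}. Their wider class of \emph{benign} games replaces \eqref{B1} by $\norm{F^{(i)}(x)}\ge\Delta\norm{x^{(i)}-u^{(i)}}$. Then \eqref{B2} gives \eqref{eq:stable} with $\mu=\delta\Delta$. We use none of \eqref{B1}--\eqref{B3} in our main theorem.

Assumption~\ref{ass} does ask for a nonempty interior and for Lipschitz dependence on the other players' actions, which Sachs et al.\ do not. Proposition~\ref{prop:benign} gives linear convergence under their hypotheses alone.

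\paragraph{Monotone games.}
The game is $\mu$-strongly monotone if $\ip{F(x)-F(y),x-y}\ge\mu\norm{x-y}^2$ on $\fC$. The case $\mu=0$ is called monotone. A variational equilibrium $u$ exists by Brouwer's theorem, and taking $y=u$ shows that the game is $\mu$-stable. For instance, Sachs et al.\ report in their Example~A.5 that their method can converge to a non-equilibrium in the game $\min_x\max_y\,(x^2-10xy-2y^2)$ on a polygon. This game is $2$-strongly monotone, so our results cover it.

\paragraph{Safety.}
The feasibility guarantee of Sachs et al.\ already implies safe play. Whenever their iterate moves, at most one desired set changes. Each corner of $\prod_i[x_t^{(i)},x_{t+1}^{(i)}]$ thus lies in $\prod_i\cS_t^{(i)}$ or in $\prod_i\cS_{t+1}^{(i)}$, and both are subsets of the convex set $\fC$. We keep this property while all sets move.

\section{Online Feasible Point Method: Algorithm}\label{sec:alg}

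\paragraph{A Naive Algorithm: Projecting Together.}
The players could pool their gradients and run the projected extragradient method. Its iterates are feasible, and they converge linearly for strongly monotone games \citep{Tseng}. But this is not safe. A step along the face of the constraint $x^{(1)}+x^{(2)}\le1$ violates it if the player who increases its action moves first. Safe players need a margin to the boundary. A small margin makes them slow, and a large one means that they observe gradients at the wrong points.

\subsection{Online Feasible Point Method with Simultaneous Coordination}

For a target $y\in\fC$ and a \emph{margin} $h\in[0,D]$, define the \emph{waypoint}
\[
\pi(y,h)=y+\frac hD\,(x_1-y).
\]
Since $\mathrm B(x_1,D/\rho)\subseteq\fC$, convexity and the triangle inequality give
\begin{equation}\label{eq:way}
\mathrm B\big(\pi(y,h),h/\rho\big)\subseteq\fC,
\qquad
\norm{\pi(y,h)-\pi(y',h')}\le\norm{y-y'}+|h-h'| .
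\end{equation}
Targets and margins are common knowledge. The desired sets are $\cS_1^{(i)}=\{x_1^{(i)}\}$ and $\cS_t^{(i)}=[x_{t-1}^{(i)},x_t^{(i)}]$. The players use two routines, always with positive margins.
\begin{itemize}
\item To \emph{walk} from $p=\pi(y,h)$ to $p'=\pi(y',h')$, they traverse $[p,p']$ in $\lceil\rho\norm{p-p'}/\min(h,h')\rceil$ equal steps, one per round.
\item To \emph{publish} a vector $v$ at $p=\pi(y,h)$, where player $i$ knows $v^{(i)}$, each player takes the damped step to
\[
p^{(i)}-\frac{h}{\rho\sqrt n}\,\frac{v^{(i)}}{1+\norm{v^{(i)}}}
\]
and returns to $p^{(i)}$ in the next round. The step determines $v^{(i)}$, so everybody knows $v$ after these two rounds.
\end{itemize}
As in the method of Sachs et al., whose sets are shifted along gradients, the desired sets carry gradient information. If the players observe past actions, they need no announcements at all. Proposition~\ref{prop:bits} gives a version with short binary messages.

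\begin{algorithm}[Online FPM with simultaneous coordination]\label{alg:main}
Set $\eta=1/(8L)$, $z_1=x_1$ and $h_1=D$, and play $x_1$ in round $1$. Phase $k=1,2,\dots$ starts at $\pi(z_k,h_k)$.
\begin{enumerate}
\itemsep0em
\item Publish $g_k=F(\pi(z_k,h_k))$. Set $y_k=\Proj(z_k-\eta g_k)$ and walk to $\pi(y_k,h_k)$.
\item Using a common random seed, draw $J=J_k$ independently of the past, with $\PP(J=j)=2^{-j}$ for $j\ge1$. Walk to $\pi(y_k,2^{-j}h_k)$ for $j=1,\dots,J$ in turn. Return to $\pi(y_k,h_k)$ through the same waypoints.
\item With $f_j=F(\pi(y_k,2^{-j}h_k))$, publish $\hat g_k=f_0+2^{J}(f_J-f_{J-1})$.
\item Set $z_{k+1}=\Proj(z_k-\eta\hat g_k)$ and $h_{k+1}=\max(h_k/2,\norm{y_k-z_k})$. Walk to $\pi(z_{k+1},h_{k+1})$.
\end{enumerate}
\end{algorithm}

Each player computes its blocks of $g_k$ and $\hat g_k$ from gradients it has observed. The method uses neither $\mu$ nor a horizon.

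\subsection{A Deterministic Variant for Monotone Games}

Given $\mu\in[0,L]$, define
\[
F_h(y)=F(\pi(y,h))+L\big(y-\pi(y,h)\big),\qquad \mu_h=\mu+(L-\mu)h/D .
\]

\begin{algorithm}[Deterministic online FPM]\label{alg:det}
Play $x_1$ and publish $F(x_1)$ at $\pi(x_1,D)$. Set $\eta=1/(8L)$, $h_1=D$ and $z_1=\Proj(x_1-F(x_1)/L)$, so that $\pi(z_1,h_1)=x_1$. In phase $k=1,2,\dots$:
\begin{enumerate}
\itemsep0em
\item Publish $F_{h_k}(z_k)$. Set $y_k=\Proj(z_k-\eta F_{h_k}(z_k))$ and walk to $\pi(y_k,h_k)$.
\item Publish $F_{h_k}(y_k)$. Set $z_{k+1}=\Proj(z_k-\eta F_{h_k}(y_k))$ and $h_{k+1}=\big(1-\frac{\mu_{h_k}}{28L}\big)h_k$. Walk to $\pi(z_{k+1},h_{k+1})$.
\end{enumerate}
\end{algorithm}

\section{Online Feasible Point Method: Feasibility and Convergence}\label{sec:conv}

Feasibility depends only on the geometry. It holds even if the game is not stable or the value of $L$ is wrong.

\begin{theorem}[Feasibility]\label{thm:feas}
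Let $\fC$ be compact and convex with $x_1$ in its interior. If all players follow Algorithm~\ref{alg:main}, or all follow Algorithm~\ref{alg:det}, then $\prod_i\cS_t^{(i)}\subseteq\fC$ for every $t$. In particular, the play is safe.
\end{theorem}

See Appendix~\ref{app:feas} for the proof. Our main result is the following.

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumption~\ref{ass} hold, and let the GNEP be $\mu$-stable with $\mu>0$. If all players follow Algorithm~\ref{alg:main}, then $x_t\to u$ almost surely, and for all $t\ge1$,
\[
\EE\norm{x_t-u}^2\le425\,D^2\exp\Big(-\frac{t}{140\rho\kappa}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:conv}. The rule for $h_k$ keeps the margin at least a third of the step length, so a phase takes $O(\rho)$ rounds on average. A margin this large causes a gradient error of order $Lh_k$. As a bias, it would add a term of order $h_k\norm{y_k-u}$ to the squared distance, which can outweigh the progress of the step. Steps 2 and 3 make the error mean zero, and then it adds only $O(h_k^2)$. They are cheap because halving the margin $J$ times takes only $J\rho$ rounds.

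The product $\rho\kappa$ cannot be avoided. By a \emph{safe method} we mean any possibly randomized rule that knows $\fC$, $L$ and $\mu$, starts at $x_1$, sees the past losses and gradients of all players, and plays safely with probability one.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\kappa\ge27$, and let $\rho\ge80$ and $T\ge1$ be integers. There are a set $\fC$, a point $x_1$ with aspect ratio at most $\rho$, and a finite family of $1$-stable GNEP on $\fC$ with the following properties. Each game satisfies Assumption~\ref{ass} with $L=\kappa$, and each loss is strongly convex in the player's own action. For every safe method there is a game in the family on which, with probability at least $1/2$,
\[
\norm{x_T-u}\ge\frac{D}{23}\exp\Big(-\frac{32000\,T}{\rho\kappa}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For such $\rho,\kappa$ and for $\epsilon\le1/50$, consider the number of rounds needed to reach $\norm{x_T-u}\le\epsilon D$ safely with probability $2/3$. By the two theorems and Markov's inequality, its worst-case value over all dimensions is
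\[
\Theta\big(\rho\kappa\log(1/\epsilon)\big).
\]

For monotone games, neither randomness nor $\mu>0$ is needed.

\begin{theorem}[Monotone games]\label{thm:mono}
Let Assumption~\ref{ass} hold, let the game be $\mu$-strongly monotone with $\mu\in[0,L]$, and let all players follow Algorithm~\ref{alg:det}. Put
\[
\zeta_t=\min\Big\{\frac{112\rho}{t},\ 2\exp\Big(-\frac{\mu t}{112\rho L}\Big)\Big\}.
\]
Then $\Gap(x_t)\le6HD\zeta_t$ for all $t\ge1$. If $\mu>0$, then also $\norm{x_t-u}\le6\kappa D\zeta_t$.
\end{theorem}

This theorem also yields approximate GNE when $x_1$ is only in the relative interior of $\fC$. Let $W^{(i)}$ be the space of unilateral moves of player $i$ that are parallel to the affine hull of $\fC$. Restrict the game to $\fC\cap(x_1+\prod_iW^{(i)})$. Then $x_1$ is an interior point of the restricted problem, and monotonicity and the Lipschitz bound are preserved. At each remaining point, every player has the same feasible deviations as before. So approximate GNE of the restricted game are approximate GNE of the original one. If the restricted set is a single point, then $x_1$ is already a GNE.

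Our main result does not depend on transmitting real numbers exactly. We can round successive differences at random, following \citet{Alistarh} and \citet{Mishchenko}.

\begin{proposition}[Finite communication]\label{prop:bits}
In Algorithm~\ref{alg:main}, each publication can be replaced by a binary broadcast, made while the players wait at the waypoint for two rounds. After the first broadcast, all players together send at most $28d$ bits per phase. They need not see each other's actions or desired sets. Theorems~\ref{thm:feas}, \ref{thm:conv} and~\ref{thm:regret} remain valid.
\end{proposition}

Both results are proved in Appendix~\ref{app:conv}.

\subsection{Comparison to Alternating Coordination}

Even if $T$ is tuned to the target accuracy $\epsilon$, the bound \eqref{eq:old} needs order $\epsilon^{-1}\log(1/\epsilon)$ rounds. Theorem~\ref{thm:conv} needs order $\log(1/\epsilon)$ rounds, and the number of players enters only through $\rho$ and $\kappa$. Under the hypotheses of \eqref{eq:old}, a much simpler rule already converges linearly, because \eqref{B3} means that the boundary never blocks a player.

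\begin{proposition}\label{prop:benign}
Consider a strongly benign GNEP on a compact convex set $\fC$, with $\norm{F^{(i)}}\le G$ on $\fC$. Let each $\nu^{(i)}(\,\cdot\,,x^{(-i)})$ be $\mu$-strongly convex and $L_0$-smooth on $\RR^{d^{(i)}}$. From any $x_1\in\fC$, let all players update $x_{t+1}^{(i)}=x_t^{(i)}-\eta_t^{(i)}F^{(i)}(x_t)$, where
\[
\eta_t^{(i)}=\max\big\{s\in[0,1/L_0]: x_t^{(i)}-nsF^{(i)}(x_t)\in\cX^{(i)}(x_t^{(-i)})\big\}.
\]
Then the play is safe, and for all $i$ and $t$,
\[
\norm{x_t^{(i)}-u^{(i)}}\le\Big(1-\mu\min\Big\{\frac1{L_0},\frac{D_{\min}}{nG}\Big\}\Big)^{t-1}\norm{x_1^{(i)}-u^{(i)}}.
\]
\end{proposition}

This removes the horizon, the delay $t_0$ and the additive term from \eqref{eq:old}. The proof is at the end of Appendix~\ref{app:conv}.

\section{Relation to Regret Minimization}\label{sec:regret}

A single player faces an online problem whose losses and constraints change with the actions of the others. By Theorem~\ref{thm:feas}, it never pays for a violation. We measure its losses by
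\begin{align*}
\mathrm{Reg}_T^{(i)}&=\sum_{t=1}^T\Big(\nu^{(i)}(x_t)-\nu^{(i)}(u^{(i)},x_t^{(-i)})\Big),\\
\mathrm{DReg}_T^{(i)}&=\sum_{t=1}^T\Big(\nu^{(i)}(x_t)-\min_{y\in\cX^{(i)}(x_t^{(-i)})}\nu^{(i)}(y,x_t^{(-i)})\Big).
\end{align*}
Theorem~5.1 of Sachs et al.\ bounds the first quantity by $O(\sqrt T)$ in strongly benign games. The second is the dynamic regret against the best feasible response of each round.

\begin{theorem}\label{thm:regret}
Let Assumption~\ref{ass} hold, let the GNEP be $\mu$-stable, and let all players follow Algorithm~\ref{alg:main}. The following hold for all $i$ and $T$.
\begin{enumerate}
\itemsep0em
\item If $\mu>0$, then $\EE\,\mathrm{Reg}_T^{(i)}=O(\rho\kappa GD)$ and $\EE\,\mathrm{DReg}_T^{(i)}=O(\rho\sqrt\kappa\,HD)$.
\item For any $\mu\ge0$, we have $\EE\,\mathrm{DReg}_T^{(i)}=O(HD\sqrt{\rho T})$, and $\Gap(x_t)\to0$ almost surely.
\end{enumerate}
In the setting of Theorem~\ref{thm:mono}, $\mathrm{DReg}_T^{(i)}=O(\rho HD(1+\log T))$. All hidden constants are absolute.
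\end{theorem}

See Appendix~\ref{app:regret} for the proof.

\section{Discussion and Future Work}

\paragraph{Scope of the Lower Bound.}
Theorem~\ref{thm:lower} concerns the distance to the variational equilibrium, and its number of players grows with $T$. Other GNE can be easier to reach. The hard games are only shown to be stable, so we do not know whether the product $\rho\kappa$ is necessary for strongly monotone games.

\paragraph{The Role of Randomness.}
For strongly monotone games, Algorithm~\ref{alg:det} attains an exponent of order $t/(\rho\kappa)$ deterministically. We leave open whether a deterministic method can do so for all stable games.

\paragraph{Information and Incentives.}
Our players know $\fC$, project onto it, and disclose two gradient estimates per phase. As in the work of Sachs et al., the guarantees assume that everyone follows the method. It would be useful to obtain the same rate when players see only their own feasible actions, or when they may misreport.

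\appendix

\section{Feasibility of the Online FPM: Missing Proofs}\label{app:feas}

\begin{proof}[Proof of Theorem~\ref{thm:feas}]
In both algorithms $y_k,z_k\in\fC$, and $0<h_k\le D$ by induction. So \eqref{eq:way} applies to every waypoint. For any $x$ and $x'$,
\[
\prod_i[x^{(i)},x'^{(i)}]\subseteq\mathrm B(x,\norm{x-x'}).
\]
Consider a walk from $\pi(y,h)$ to $\pi(y',h')$. By \eqref{eq:way} and convexity, the ball of radius $\min(h,h')/\rho$ around any point of the segment lies in $\fC$. No step is longer than this radius. Each move of a publication connects $\pi(y,h)$ with a point at distance at most $h/\rho$ from it, so it is safe as well.
\end{proof}

\section{Convergence of the Online FPM: Missing Proofs}\label{app:conv}

\subsection{Technical Results}

The first two lemmas concern Algorithm~\ref{alg:main}. To cover Proposition~\ref{prop:bits} at the same time, we allow the published vectors $g_k$ and $\hat g_k$ to carry additive errors of norm at most $Lh_k/2$. The error in $\hat g_k$ must have mean zero given everything that precedes it.

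Write $\ell_k=\norm{y_k-z_k}$. Let $\cF_k$ be generated by the randomness of phases $1,\dots,k$. Then $z_k$ and $h_k$ are $\cF_{k-1}$-measurable.

\begin{lemma}[One phase]\label{lem:phase}
Under Assumption~\ref{ass}, the following hold for all $k$.
\begin{enumerate}
\itemsep0em
\item[(a)] $\EE[\hat g_k\mid\cF_{k-1},g_k]=F(y_k)$.
\item[(b)] $\norm{z_{k+1}-y_k}\le\eta\norm{\hat g_k-g_k}\le(\ell_k+h_k)/4\le\frac34h_{k+1}$.
\item[(c)] $\ell_k\le3h_k$, $\ \norm{\hat g_k-g_k}\le5Lh_k$, and $\norm{g_{k+1}-\hat g_k}\le6Lh_{k+1}$.
\item[(d)] Phase $k$ has at most $(8+2J_k)\rho$ rounds. In each of them, $\norm{x_t-y_k}\le5h_k$ and $\Gap(x_t)\le34Hh_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:way}, $\norm{f_j-f_{j-1}}\le2^{-j}Lh_k$. Hence the conditional mean of $\hat g_k$ is the absolutely convergent series $f_0+\sum_{j\ge1}(f_j-f_{j-1})=F(y_k)$. Including the error, we also get
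\begin{equation}\label{eq:hat}
\norm{\hat g_k-f_0}\le\tfrac32Lh_k .
\end{equation}

(b) By \eqref{eq:way} and \eqref{eq:hat}, $\norm{\hat g_k-g_k}\le L(\ell_k+2h_k)$. Now use that $\Proj$ is nonexpansive, that $\eta=1/(8L)$, and that $\ell_k\le h_{k+1}$ and $h_k\le2h_{k+1}$.

(c) Let $\lambda_k=\norm{\pi(y_k,h_k)-\pi(z_{k+1},h_{k+1})}$. Since $|h_k-h_{k+1}|\le h_{k+1}$, part (b) gives
\begin{equation}\label{eq:lambda}
\lambda_k\le(\ell_k+h_k)/4+|h_k-h_{k+1}|\le\tfrac74h_{k+1}.
\end{equation}
Therefore $\norm{g_{k+1}-\hat g_k}\le L(\frac12h_{k+1}+\lambda_k+\frac32h_k)\le6Lh_{k+1}$. Comparing the projections that define $y_{k+1}$ and $z_{k+1}$, we obtain
\[
\ell_{k+1}\le\norm{z_{k+1}-z_k}+\eta\norm{g_{k+1}-\hat g_k}\le\tfrac74h_{k+1}+\tfrac34h_{k+1}\le3h_{k+1}.
\]
Also $\ell_1\le D=h_1$. So $\ell_k\le3h_k$ for all $k$, and $\norm{\hat g_k-g_k}\le L(\ell_k+2h_k)\le5Lh_k$.

(d) The first walk takes at most $3\rho$ rounds by (c). Each of the $2J_k$ walks in Step~2 takes at most $\rho$ rounds. By (c) we have $h_k/2\le h_{k+1}\le3h_k$, so \eqref{eq:lambda} gives $\lambda_k\le3\min(h_k,h_{k+1})$. Thus the last walk takes at most $3\rho$ rounds. The publications take $4\le2\rho$ rounds.

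All waypoints of the phase lie within $4h_k$ of $y_k$, and a publication adds at most $h_k/2$. Hence $\norm{x_t-y_k}\le5h_k$. For $y\in\fC$, the optimality condition for $y_k$ gives $\ip{g_k,y_k-y}\le\ell_kD/\eta\le24LDh_k$. Moreover, $\norm{F(y_k)-g_k}\le5Lh_k$. So $\Gap(y_k)\le29LDh_k$, and $\Gap(x_t)\le29LDh_k+5Hh_k\le34Hh_k$.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
Let Assumption~\ref{ass} hold and let the GNEP be $\mu$-stable with $\mu\ge0$. Then $V_k=\norm{z_k-u}^2+\frac12h_k^2$ satisfies $V_1\le\frac32D^2$ and
\[
\EE[V_{k+1}\mid\cF_{k-1}]\le\Big(1-\frac{\mu}{7L}\Big)V_k-\frac{h_k^2}{8}.
\]
\end{lemma}

\begin{proof}
The bound on $V_1$ is immediate. The optimality conditions of the two projections give
\begin{align*}
\norm{z_{k+1}-u}^2&\le\norm{z_k-u}^2-\norm{z_k-z_{k+1}}^2-2\eta\ip{\hat g_k,z_{k+1}-u},\\
2\eta\ip{g_k,y_k-z_{k+1}}&\le\norm{z_k-z_{k+1}}^2-\ell_k^2-\norm{y_k-z_{k+1}}^2 .
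\end{align*}
Add them, and use $2\eta\ip{\hat g_k-g_k,y_k-z_{k+1}}\le\eta^2\norm{\hat g_k-g_k}^2+\norm{y_k-z_{k+1}}^2$. This gives the usual extragradient inequality
\[
\norm{z_{k+1}-u}^2\le\norm{z_k-u}^2-2\eta\ip{\hat g_k,y_k-u}-\ell_k^2+\eta^2\norm{\hat g_k-g_k}^2 .
\]
The last term is at most $(\ell_k^2+h_k^2)/8$ by Lemma~\ref{lem:phase}(b). Also $\frac12h_{k+1}^2\le\frac18h_k^2+\frac12\ell_k^2$. By Lemma~\ref{lem:phase}(a) and \eqref{eq:stable},
\[
\EE[V_{k+1}\mid\cF_{k-1},g_k]\le V_k-\frac{\mu}{4L}\norm{y_k-u}^2-\frac38\ell_k^2-\frac14h_k^2 .
\]
By Cauchy--Schwarz, $\frac14\norm{y_k-u}^2+\frac13\ell_k^2\ge\frac17\norm{z_k-u}^2$. The claim follows because $\mu\le L$ and $\frac14\ge\frac1{14}+\frac18$.
\end{proof}

For Algorithm~\ref{alg:det} we need a strongly monotone version of the residual monotonicity of \citet{COZ}. Let $\mathcal N(z)$ be the normal cone of $\fC$ at $z$. For $A:\fC\to\RR^d$, put $R_A(z)=\min_{c\in\mathcal N(z)}\norm{A(z)+c}$.

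\begin{lemma}[Residual contraction]\label{lem:res}
Let $A$ be $L$-Lipschitz and $m$-strongly monotone on $\fC$, with $0<m\le L$. For $z\in\fC$ and $\eta=1/(8L)$, set $y=\Proj(z-\eta A(z))$ and $z^+=\Proj(z-\eta A(y))$. Then
\[
\norm{y-z}\le\eta R_A(z),\qquad R_A(z^+)\le\Big(1-\frac m{14L}\Big)R_A(z).
\]
\end{lemma}

\begin{proof}
Choose $c\in\mathcal N(z)$ such that $v=A(z)+c$ has norm $R_A(z)$. Since $z=\Proj(z+\eta c)$, the first claim follows from nonexpansiveness.

Write $y=z-\eta p$ and $z^+=z-\eta q$. Then $p=A(z)+b$ with $b\in\mathcal N(y)$, and $q=A(y)+c^+$ with $c^+\in\mathcal N(z^+)$. Put $v^+=A(z^+)+c^+$. The normal cone inequalities and strong monotonicity give
\[
\ip{c,p}\ge0,\quad\ip{b,q-p}\ge0,\quad-\ip{c^+,q}\ge0,\quad\ip{A(z)-A(z^+),q}\ge\eta m\norm q^2 .
\]
Their sum is $\ip{v,p}+\ip{p,q-p}-\ip{v^+,q}\ge\eta m\norm q^2$. Doubling it and expanding the inner products yields
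\[
\norm v^2-\norm{v^+}^2\ge\norm{v-p}^2+\norm{p-q}^2-\norm{v^+-q}^2+2\eta m\norm q^2 .
\]
Here $\norm{v^+-q}\le L\norm{z^+-y}=\norm{p-q}/8$. So the right-hand side is at least
\[
\frac mL\Big(\norm{v-p}^2+\frac12\norm{p-q}^2+\frac14\norm q^2\Big)\ge\frac m{7L}\norm v^2,
\]
by Cauchy--Schwarz. Finally, $R_A(z^+)\le\norm{v^+}$ and $\sqrt{1-s}\le1-s/2$.
\end{proof}

\subsection{Convergence Results}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Fix $t$. Let $\tau$ be the phase that contains round $t$, with $\tau=0$ if $t=1$. This is an $(\cF_k)$-stopping time bounded by $t$. By Lemma~\ref{lem:phase}(b) and (d), $\norm{x_t-u}\le\norm{z_{\tau+1}-u}+11h_{\tau+1}$, which also holds for $t=1$. Cauchy--Schwarz then gives
\[
\norm{x_t-u}^2\le243\,V_{\tau+1}.
\]
Put $k_0=\lfloor(t-1)/(20\rho)\rfloor$, so that $k_0\ge t/(20\rho)-1$. If $\tau<k_0$, the first $k_0$ phases take at least $20\rho k_0$ rounds. By Lemma~\ref{lem:phase}(d), this forces $\sum_{k\le k_0}J_k\ge6k_0$. Since $\EE(4/3)^{J_k}=2$, Markov's inequality gives
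\[
\PP(\tau<k_0)\le\big(2(3/4)^6\big)^{k_0}\le e^{-k_0}.
\]
By Lemma~\ref{lem:descent}, $(V_{k+1})_{k\ge0}$ is a nonnegative $(\cF_k)$-supermartingale. Optional stopping and the same lemma give
\[
\EE V_{\max(\tau,k_0)+1}\le\EE V_{k_0+1}\le\tfrac32D^2e^{-k_0/(7\kappa)} .
\]
We split according to whether $\tau\ge k_0$, and use $\norm{x_t-u}\le D$ otherwise. This gives
\[
\EE\norm{x_t-u}^2\le243\cdot\tfrac32D^2e^{-k_0/(7\kappa)}+D^2e^{-k_0}\le366\,e^{1/7}D^2e^{-t/(140\rho\kappa)},
\]
and $366\,e^{1/7}<425$. The bound is summable in $t$, so $x_t\to u$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
We have $\pi(y,h)-\pi(y',h)=(1-h/D)(y-y')$. Hence $F_h$ is $L$-Lipschitz and $\mu_h$-strongly monotone, and $\max(\mu,Lh/D)\le\mu_h\le L$. Also $F_0=F$, and by \eqref{eq:way},
\begin{equation}\label{eq:drift}
\norm{F_h(y)-F_{h'}(y)}\le2L|h-h'| .
\end{equation}
Let $R_k=R_{F_{h_k}}(z_k)$ and $\gamma_k=\mu_{h_k}/(28L)$. We claim that $R_k\le2Lh_k$. The choice of $z_1$ gives $R_1=0$. If the claim holds for $k$, then Lemma~\ref{lem:res} and \eqref{eq:drift} give
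\[
R_{k+1}\le(1-2\gamma_k)\,2Lh_k+2L\gamma_kh_k=2Lh_{k+1}.
\]
It follows that $\norm{y_k-z_k}\le h_k/4$ and $\norm{z_{k+1}-y_k}\le\eta L\norm{y_k-z_k}\le h_k/32$. Since $\gamma_k\le1/28$, each of the two walks takes at most $\rho$ rounds. So phase $k$ has at most $2\rho+4\le4\rho$ rounds, and in each of them $\norm{x_t-z_k}\le2h_k$.

By \eqref{eq:drift}, $R_F(z_k)\le4Lh_k$. Thus $\ip{F(z_k),z_k-y}\le4Lh_k\norm{z_k-y}$ for all $y\in\fC$. This gives $\Gap(z_k)\le4LDh_k$. For $\mu>0$, taking $y=u$ and using \eqref{eq:stable} gives $\norm{z_k-u}\le4\kappa h_k$. In phase $k$ we therefore have $\Gap(x_t)\le6Hh_k$, and $\norm{x_t-u}\le6\kappa h_k$ if $\mu>0$.

It remains to bound $s_k=h_k/D$. From $s_{k+1}\le s_k(1-s_k/28)$ we get $1/s_{k+1}\ge1/s_k+1/28$, so $s_k\le28/(k+27)$. Also $s_k\le\exp(-(k-1)\mu/(28L))$. A round $t\ge4$ belongs to a phase $k\ge t/(4\rho)-1$, and then $s_k\le\zeta_t$. For $t\le3$ we have $\zeta_t\ge1$, and both claims are trivial.
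\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bits}]
Suppose $v$ is to be published in phase $k$. Let $v'$ be the previously published vector, with $v'=0$ at the start. Each player rounds its coordinates of $v-v'$ to adjacent multiples of $Lh_k/(2\sqrt d)$, at random and without bias, and broadcasts the resulting integers. The published vector is $v'$ plus the rounded difference.

The error has conditional mean zero and norm at most $Lh_k/2$. So Lemmas~\ref{lem:phase} and~\ref{lem:descent} apply, and the convergence and regret proofs are unchanged. The feasibility proof does not depend on the published values. All actions are determined by the broadcasts and the common seed.

By Lemma~\ref{lem:phase}(c), every rounded difference after the first has norm at most $6Lh_k$. Its integer vector thus has Euclidean norm at most $12\sqrt d$ and $\ell_1$-norm at most $12d$. A unary code with one sign bit and one stop bit per coordinate uses at most $14d$ bits. There are two broadcasts per phase.
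\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:benign}]
Suppose $x_t\in\fC$. Let $\Delta_i\in\RR^d$ be the move of player $i$, padded with zeros. By construction, $x_t+n\Delta_i\in\fC$. For any $s_1,\dots,s_n\in[0,1]$, convexity gives
\[
x_t+\sum_is_i\Delta_i=\frac1n\sum_i(x_t+ns_i\Delta_i)\in\fC .
\]
So the play is safe. By \eqref{B3} and convexity, $\eta_t^{(i)}\ge\min\{1/L_0,D_{\min}/(nG)\}$.

Let $f=\nu^{(i)}(\,\cdot\,,x_t^{(-i)})$ and $s=\eta_t^{(i)}$. The function $\frac12\norm{\cdot}^2-sf$ is convex and $(1-s\mu)$-smooth. Its gradient is therefore $(1-s\mu)$-Lipschitz. This gradient maps $x_t^{(i)}$ to $x_{t+1}^{(i)}$, and it fixes $u^{(i)}$ by \eqref{B1}. The bound follows by induction.
\end{proof}

\section{Lower Bound: Missing Proofs}\label{app:lower}

We use a thin cone in which the speed of safe play is proportional to a coordinate $\xi_0$. The equilibrium is a combination of hidden directions $v_1,\dots,v_N$. The direction $v_{j+1}$ becomes visible only when $\xi_0$ is small and the players have moved far enough along $v_j$.

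\subsection{Construction}

Set
\[
\theta=\frac{10}{\rho}\le\frac18,\quad K=\Big\lfloor\frac{\kappa}{27}\Big\rfloor,\quad j_0=\Big\lceil\frac{850T}{\rho}\Big\rceil,\quad N=j_0+K,\quad\alpha_j=\frac{2^{-j/K}}{\sqrt K},\quad m=\Big\lceil\frac{512N}{\alpha_N^2}\Big\rceil .
\]
Since $\sum_{s\ge1}4^{-s/K}\le K/\ln4\le K$, we have
\begin{equation}\label{eq:tail}
\sum_{l>j}\alpha_l^2\le K\alpha_j^2\qquad\text{for all }j\ge0 .
\end{equation}
Let $M=1+Nm$. Split the coordinates of $\RR^M$ into a coordinate $0$, with unit vector $v_0$, and $N$ blocks of size $m$. For $1\le j\le N$, let $v_j$ have entries $\pm1/\sqrt m$ on block $j$ and zeros elsewhere. These signs index the family of games. The vectors $v_0,\dots,v_N$ are orthonormal.

There are $2M$ players, one for each coordinate of $x=(a,b)\in\RR^M\times\RR^M$. We use the orthogonal coordinates $w=(a+b)/\sqrt2$ and $\bar w=(a-b)/\sqrt2$, and write $\xi_j=\ip{v_j,w}$. Define
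\[
\fC=\{x:\norm w\le2,\ \norm{\bar w}\le\theta\xi_0\}.
\]
This set is compact and convex, does not depend on the signs, and has $D\le5$. Let $x_1$ have $(w,\bar w)=(v_0,0)$. Then $\mathrm B(x_1,\theta/2)\subseteq\fC$, so the aspect ratio is at most $\rho$. Let $u$ have $(w,\bar w)=(\sum_{j=1}^N\alpha_jv_j,0)$. By \eqref{eq:tail} with $j=0$, we have $u\in\fC$.

Set $\omega_1=1$, and for $1\le j\le N$ define
\begin{align*}
\sigma_j&=\min\{1,(4\xi_j/\alpha_j-1)_+\}, & \omega_{j+1}&=\min\{\omega_j,\sigma_j\},\\
\beta_j&=\min\{\alpha_j,(2\alpha_j-\xi_0)_+\}, & p_j&=\omega_j-\omega_{j+1}=(\omega_j-\sigma_j)_+ .
\end{align*}
Note that $0\le p_j\le\omega_j$, that $\sum_{l<j}p_l=1-\omega_j$, and that $\sum_{l\le N}p_l\le1$. Put
\[
\Psi=2\sum_{j=1}^N\beta_j(\omega_j+Kp_j)\,v_j .
\]
In the coordinates $(w,\bar w)$, the operator is $F=(2w+20Kv_0-\Psi,\ 2\bar w)$. In the players' coordinates $(a,b)$, we define the losses by
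\[
\nu^{(i)}(x)=\int_0^{x^{(i)}}F^{(i)}(s,x^{(-i)})\,ds .
\]

\begin{lemma}\label{lem:game}
The operator $F$ is $\kappa$-Lipschitz and satisfies \eqref{eq:stable} with $\mu=1$. Each loss is differentiable and $2$-strongly convex in the player's own action, with derivative $F^{(i)}$.
\end{lemma}

\begin{proof}
\emph{Lipschitz continuity.} Fix $\xi=(\xi_1,\dots,\xi_N)$ and vary $\xi_0$. Away from its breakpoints, $\beta_j$ has derivative $-1$ if $\alpha_j<\xi_0<2\alpha_j$, and $0$ otherwise. The first case occurs for at most $K$ indices. So $\Psi$ is Lipschitz in $\xi_0$ with constant $2(\sqrt K+K)\le4K$.

Now fix $\xi_0$. Then $\Psi$ is continuous and piecewise affine in $\xi$. It suffices to bound its derivative on each open cell where the numbers $0$, $1$ and $4\xi_j/\alpha_j-1$, $1\le j\le N$, have a fixed strict order. A dot denotes the derivative in a direction $\dot\xi$. We have $|\dot\sigma_l|\le4|\dot\xi_l|/\alpha_l$. On the cell, each $\omega_j$ equals $1$ or a fixed $\sigma_l$ with $l<j$. So \eqref{eq:tail} gives
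\[
\sum_j\beta_j^2\dot\omega_j^2\le\sum_l\dot\sigma_l^2\sum_{j>l}\alpha_j^2\le16K\norm{\dot\xi}^2 .
\]
The indices $i_1<i_2<\cdots$ with $p_{i_s}>0$ are also fixed on the cell. We have $p_{i_1}=1-\sigma_{i_1}$, and $p_{i_s}=\sigma_{i_{s-1}}-\sigma_{i_s}$ for $s\ge2$. Since $\beta_{i_s}\le\alpha_{i_s}$ and $(\alpha_j)$ decreases,
\[
\beta_{i_s}|\dot p_{i_s}|\le4|\dot\xi_{i_{s-1}}|+4|\dot\xi_{i_s}|,
\]
where the first term is absent for $s=1$. Hence $\sum_j\beta_j^2\dot p_j^2\le64\norm{\dot\xi}^2$. So $\Psi$ is Lipschitz in $\xi$ with constant $2(4\sqrt K+8K)\le24K$. As $\sqrt{4^2+24^2}\le25$, the Lipschitz constant of $F$ is at most $2+25K\le\kappa$.

\emph{Stability.} Let $x\in\fC$, so that $\xi_0\ge0$. Let $\Psi^0$ be the value of $\Psi$ when $\xi_0$ is replaced by $0$, which makes $\beta_j=\alpha_j$. Then $\norm{\Psi-\Psi^0}\norm{x-u}\le20K\xi_0$. The term $20Kv_0$ contributes exactly $20K\xi_0$ to $\ip{F(x),x-u}$. Therefore
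\[
\ip{F(x),x-u}\ge2\norm{x-u}^2+2\sum_{j=1}^N\alpha_j(1-\omega_j)(\xi_j-\alpha_j)+2K\sum_{j=1}^Np_j\alpha_j(\alpha_j-\xi_j).
\]
If $p_j>0$, then $\sigma_j<1$ and so $\xi_j<\alpha_j/2$. Thus the last term is at least $K\sum_jp_j\alpha_j^2$. The middle term is at least $-\norm{x-u}^2-\sum_j\alpha_j^2(1-\omega_j)^2$. By \eqref{eq:tail},
\[
\sum_j\alpha_j^2(1-\omega_j)^2\le\sum_j\alpha_j^2\sum_{l<j}p_l\le K\sum_lp_l\alpha_l^2 .
\]
Together these give $\ip{F(x),x-u}\ge\norm{x-u}^2$.

\emph{Convexity.} Differentiability follows from the continuity of $F$. The two players of coordinate $0$ have $F^{(i)}=2x^{(i)}+20K/\sqrt2$. A player who controls $a_c$ or $b_c$, with $c$ in block $j$, has
\begin{equation}\label{eq:player}
F^{(i)}(x)=2x^{(i)}-\sqrt2\,\beta_j(\omega_j+Kp_j)\,v_{j,c}.
\end{equation}
Its action does not affect $\beta_j$ or $\omega_j$, and it changes $\xi_j$ at rate $v_{j,c}/\sqrt2$. Since $p_j$ is nonincreasing in $\xi_j$, the function $-p_jv_{j,c}$ is nondecreasing in $x^{(i)}$. So $F^{(i)}-2x^{(i)}$ is nondecreasing in $x^{(i)}$.
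\end{proof}

\begin{lemma}[Speed limit]\label{lem:speed}
Every safe sequence in $\fC$ satisfies, for all $t\ge1$ and $s\ge0$,
\[
\norm{w(x_{t+s})-w(x_t)}\le(e^{5\theta s}-1)\,\xi_0(x_t).
\]
\end{lemma}

\begin{proof}
Consider a safe move from $(a,b)$ to $(a+\Delta a,b+\Delta b)$, and let $\bar w$ and $\xi_0$ refer to $(a,b)$. Both $(a,b)$ and $(a+\Delta a,b)$ lie in $\fC$. With $r=\norm{\Delta a}/\sqrt2$, this gives
\[
r\le\norm{\bar w}+\norm{\bar w+\Delta a/\sqrt2}\le\theta\xi_0+\theta(\xi_0+r).
\]
So $r\le2\theta\xi_0/(1-\theta)$. The same bound holds for $\norm{\Delta b}/\sqrt2$. Hence $w$ moves by at most $5\theta\xi_0$, and $\xi_0$ grows by a factor of at most $1+5\theta$. Summing over $s$ moves gives the bound $((1+5\theta)^s-1)\,\xi_0(x_t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
By Lemma~\ref{lem:game}, the games have the stated properties. Fix a safe method. Draw all signs uniformly, independently of each other and of the method's random seed.

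Call block $j$ \emph{active} at $x$ if $\beta_j\omega_j>0$. This means that $\xi_0<2\alpha_j$ and that $\xi_l>\alpha_l/4$ for all $1\le l<j$. Whether it holds depends only on $x$ and $v_1,\dots,v_{j-1}$. If block $j$ is inactive, then so are all later blocks.

By \eqref{eq:player}, a player in an inactive block has gradient $2x^{(i)}$ and loss $(x^{(i)})^2$, because its own action cannot activate the block. The loss and gradient of a player in block $l$ involve only $v_1,\dots,v_l$. So if block $j$ is inactive at $x$, all feedback at $x$ is determined by $x$ and $v_1,\dots,v_{j-1}$.

Let $\tau_j$ be the first round in which block $j$ is active, with $\tau_j=\infty$ if there is none. By induction over the rounds, $x_{\min(\tau_j,T)}$ is a function of the seed and $v_1,\dots,v_{j-1}$. It is thus independent of $v_j$. Since $\norm w\le2$, we get $\EE\,\xi_j(x_{\min(\tau_j,T)})^2\le4/m$. By Chebyshev's inequality and a union bound, the event
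\begin{equation}\label{eq:good}
|\xi_j(x_{\min(\tau_j,T)})|\le\alpha_j/8\qquad\text{for all }1\le j\le N
\end{equation}
fails with probability at most $256N/(m\alpha_N^2)\le1/2$.

Assume \eqref{eq:good}, and suppose $\tau_{j+1}\le T$ for some $1\le j<N$. Then $\tau_j\le\tau_{j+1}$. In round $\tau_j$ we have $\xi_0<2\alpha_j$ and $\xi_j\le\alpha_j/8$. In round $\tau_{j+1}$ we have $\xi_j>\alpha_j/4$. With $s=\tau_{j+1}-\tau_j$, Lemma~\ref{lem:speed} gives $e^{5\theta s}-1\ge1/16$. Hence
\[
\tau_{j+1}-\tau_j\ge\frac{\ln(17/16)}{5\theta}\ge\frac{\rho}{850}.
\]
By the choice of $j_0$, it follows that $\tau_j>T$ for $j_0<j\le N$. For these $K$ indices, \eqref{eq:good} says that $|\xi_j(x_T)|\le\alpha_j/8$. Therefore
\[
\norm{x_T-u}\ge\frac78\sqrt K\,\alpha_N=\frac78\,2^{-N/K}\ge\frac7{32}\,2^{-850T/(\rho K)}\ge\frac D{23}\exp\Big(-\frac{32000\,T}{\rho\kappa}\Big),
\]
where the last step uses $D\le5$ and $K\ge\kappa/54$. This holds with probability at least $1/2$ over the signs and the seed. So for some fixed choice of signs, it holds with probability at least $1/2$ over the seed.
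\end{proof}

\section{Regret Bounds}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Convexity of the losses gives
\[
\mathrm{Reg}_T^{(i)}\le G\sum_{t\le T}\norm{x_t-u},\qquad\mathrm{DReg}_T^{(i)}\le\sum_{t\le T}\Gap(x_t).
\]
The claim for Algorithm~\ref{alg:det} follows by summing $\Gap(x_t)\le672\rho HD/t$.

Now consider Algorithm~\ref{alg:main}. If $\mu>0$, Theorem~\ref{thm:conv} gives $\EE\norm{x_t-u}\le21De^{-t/(280\rho\kappa)}$. Hence $\EE\,\mathrm{Reg}_T^{(i)}\le5880\rho\kappa GD$.

For the dynamic regret, note that $\Gap(x_1)\le HD$. The variable $J_k$ has mean $2$ and is independent of $h_k$. So Lemma~\ref{lem:phase}(d) gives, for $r\in\{1,2\}$,
\begin{equation}\label{eq:gapsum}
\EE\sum_{t\ge2}\Gap(x_t)^r\le12\rho\,(34H)^r\sum_{k\ge1}\EE h_k^r .
\end{equation}
Telescoping Lemma~\ref{lem:descent} gives, for every $k_0\ge0$,
\begin{equation}\label{eq:hsum}
\sum_{k>k_0}\EE h_k^2\le8\,\EE V_{k_0+1}\le12D^2e^{-\mu k_0/(7L)} .
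\end{equation}
Taking $r=2$ and $k_0=0$, we get $\EE\sum_{t\ge2}\Gap(x_t)^2\le\rho(408HD)^2$. So $\Gap(x_t)\to0$ almost surely. By Cauchy--Schwarz, $\EE\,\mathrm{DReg}_T^{(i)}\le HD(1+408\sqrt{\rho T})$.

If $\mu>0$, group the phases into consecutive blocks of length $\lceil7\kappa\rceil\le8\kappa$. Applying Cauchy--Schwarz and \eqref{eq:hsum} to each block gives
\[
\sum_{k\ge1}\EE h_k\le\sum_{s\ge0}\sqrt{96\,\kappa D^2e^{-s}}\le25\sqrt\kappa\,D .
\]
By \eqref{eq:gapsum} with $r=1$, we conclude that $\EE\,\mathrm{DReg}_T^{(i)}\le HD(1+10200\,\rho\sqrt\kappa)$.
\end{proof}

\end{document}
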